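\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Norm}{Norm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Beyond Irvine's Conjecture:\\ Which Divisors $t\ge 1$ Give a Morphic Word?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For real $t\ge1$, let $g(0)=0$ and $g(n)=n-g(\lfloor g(n-1)/t\rfloor)$. Shallit proved Irvine's conjecture that for $t=2$ the differences of $g$ form the fixed point of a morphism. We find all real $t\ge1$ for which the differences form a morphic word. If $\lambda$ is the positive root of $\lambda^2=t\lambda+t$, this happens exactly when $t$ is an integer, $\lambda$ is an integer, or $\lambda$ is a quadratic unit. For rational $t\ge 1$ we also find the order of growth of the subword complexity.

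\medskip\noindent Key words: Irvine's conjecture, Gutkovskiy's sequence, nested recurrence, morphic word, Pisot number, subword complexity.
\end{abstract}

\section{Introduction}

A nested recurrence sometimes hides the fixed point of a morphism, and then finite automata can be used to study it. In this paper we take a one-parameter family of recurrences and determine exactly when that happens.

For a real number $t\ge1$, define
\begin{equation}\label{rec}
g(n)=\begin{cases}0,&\text{if $n=0$;}\\ n-g(\lfloor g(n-1)/t\rfloor),&\text{if $n\ge1$.}\end{cases}
\end{equation}
Put $d_n=g(n)-g(n-1)$ and $\dd=d_1d_2d_3\cdots$. Table~\ref{tab} shows three examples. For $t=1$ we get Hofstadter's $G$-sequence \cite[p.~137]{Hof}, whose differences form the Fibonacci word \cite{GC,GR}. For $t=2$ we get Gutkovskiy's sequence, entered in the OEIS \cite{OEIS} in 2017 as A286389. In 2022 Irvine conjectured that in this case $\dd$ is the fixed point of $1\to110$, $0\to11$. Shallit \cite{Sh} proved the conjecture in 2023, by guessing automata and verifying them with {\tt Walnut}.

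\begin{table}[ht]
\centering
\begin{tabular}{c|ccccccccccccccc}
$n$&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15\\\hline
$t=2$&1&1&0&1&1&0&1&1&1&1&0&1&1&0&1\\
$t=3/2$&1&1&0&1&0&1&1&1&0&1&1&1&0&1&1\\
$t=4/3$&1&1&0&1&0&1&1&1&0&1&1&0&1&1&0
\end{tabular}
\caption{The differences $d_n$ for three divisors.}\label{tab}
\end{table}

An infinite word is \emph{morphic} if it is the image, under a letter-to-letter map, of a fixed point obtained by iterating a nonerasing morphism on a letter of a finite alphabet \cite[Ch.~7]{AS}. Let $\lambda$ be the positive root of $\lambda^2=t\lambda+t$, so that $t=\lambda^2/(\lambda+1)$. Our main result, Theorem~\ref{main}, is that $\dd$ is morphic if and only if one of the following holds:
\begin{itemize}
\item[(a)] $t$ is an integer;
\item[(b)] $\lambda$ is an integer, that is, $t=4/3,\ 9/4,\ 16/5,\dots$;
\item[(c)] $\lambda$ is a quadratic unit, that is, $\lambda^2=a\lambda\pm1$ for an integer $a$.
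\end{itemize}
In case (a) the morphism is $1\to1^t0$, $0\to1^t$, which contains Irvine's conjecture. An example of (c) is $t=1+1/\sqrt2$. For rational $t$, Theorem~\ref{complexity} also gives the order of the subword complexity of $\dd$. For $t=3/2$ it is $n^{1.886\cdots}$.

Most of the work goes into showing that the list is complete. We show that a long repeated factor of $\dd$ comes from a repeated factor about $\lambda$ times shorter, and we then study the arithmetic of the distances between the occurrences. No machine computation is used.

We write $\{x\}$ for the fractional part of $x$, and $\|x\|$ for the distance from $x$ to $\Z$. Implied constants may depend on $t$, and on any parameter shown as a subscript.

\section{From the recurrence to a word}

Put $\alpha=\lambda/(\lambda+1)$ and $\varphi=(1+\sqrt5)/2$. Then $\lambda\ge\varphi$, $1/2<\alpha<1$, and
$$t=\alpha\lambda,\qquad \lambda=t+\alpha,\qquad (1-\alpha)t=\alpha^2,\qquad t\lambda^{-1}+t\lambda^{-2}=1.$$
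For $m\in\Z$ let $C(m)=\lceil tm\rceil$ and $c_m=C(m)-C(m-1)\in\{\lfloor t\rfloor,\lceil t\rceil\}$.

\begin{proposition}\label{blocks}
The function $g$ is well defined, $\dd$ is a binary word, and
$$\dd=\prod_{m\ge1}1^{c_m}0^{d_m}.$$
For $j\ge0$, the $(j+1)$th $1$ of $\dd$ is at position $j+1+f(j)$, where $f(j)=g(\lfloor j/t\rfloor)$.
\end{proposition}

\begin{proof}
There is a unique binary word with $\mathbf w=\prod_{m\ge1}1^{c_m}0^{w_m}$. Indeed $w_1=1$, and the first $m$ terms of the product have total length greater than $m$, so they determine $w_{m+1}$. Put $G(n)=w_1+\cdots+w_n$. The number of zeros before the $(j+1)$th $1$ is $\sum_{C(m)\le j}w_m=G(\lfloor j/t\rfloor)$.

Take $j=G(n-1)$. Since $\mathbf w$ avoids $00$, the $(j+1)$th $1$ is at position $n$ or $n+1$. In both cases the zeros before it are exactly the zeros of $w_1\cdots w_n$. So $n-G(n)=G(\lfloor G(n-1)/t\rfloor)$. As $\lfloor G(n-1)/t\rfloor<n$, induction gives $g=G$.
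\end{proof}

We call $1^{c_m}0^{d_m}$ the $m$th \emph{block}. It ends at position $L(m)=C(m)+g(m)$, and $g(L(m))=C(m)$. With $e(n)=g(n)-\alpha n$, it follows that
\begin{equation}\label{err}
e(L(m)+i)=(1-\alpha)(\{-tm\}+i)-\alpha e(m)\qquad(m\ge0,\ 0\le i\le c_{m+1}).
\end{equation}
Every $n\ge1$ has the form $L(m)+i$ with such an $i$ and with $m<n$. By induction,
\begin{equation}\label{bound}
|g(n)-\alpha n|\le B:=\lceil t\rceil+1\qquad(n\ge0).
\end{equation}

Morphisms have been attached to other Hofstadter-type recurrences by Celaya and Ruskey \cite{CR}, by Letouzey, Li, and Steiner \cite{LLS}, and by Cloitre, Ma, and Zhang \cite{CMZ}. Letouzey \cite{Let} studies analogues of \eqref{bound} for deeper nesting, and Dekking \cite[\S3]{Dek} reports Cloitre's solution of a variant with the division outside both calls. For integer $t$, the words of Proposition~\ref{blocks} are already known as codings of Fraenkel's generalized Wythoff games; see \cite{Fr} and \cite[\S4]{FOR}. To our knowledge, the results for non-integer $t$ are new.

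\section{Constructing the morphisms}

\begin{proposition}\label{suff}
In each of the cases {\rm(a)}, {\rm(b)}, {\rm(c)}, the word $\dd$ is morphic. In case {\rm(a)} it is the fixed point of $1\to1^t0$, $0\to1^t$.
\end{proposition}

\begin{proof}
Case (a) is Proposition~\ref{blocks} with $c_m=t$. In the other cases we label the positions from a finite set, so that the label of $m+1$ determines $d_{m+1}$ and the sequence of labels in the $(m+1)$th block. The labels then form a fixed point of a nonerasing morphism. This fixed point is obtained by iteration, because the first block has length at least $2$.

We have $\lambda^2=a\lambda+b$ with integers $a,b$, where $(a,b)=(\lambda-1,\lambda)$ in case (b). Hence $t=b+h\alpha$ with $h=a-b$, and so
\begin{equation}\label{phase}
\{-tm\}=\{he(m)\},\qquad c_{m+1}=\lceil t-\{he(m)\}\rceil .
\end{equation}
In case (b), $\alpha$ is rational, so $e$ takes finitely many values by \eqref{bound}. By \eqref{err} and \eqref{phase} we can label $m+1$ with $(d_{m+1},e(m))$.

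In case (c) we may assume $h\ne0$, since otherwise $t$ is an integer. Let a prime denote conjugation in $\Q(\lambda)$. The module $M=\frac1{h(\lambda+1)}\Z[\lambda]$ contains $1/h$, $t/h$, and $1-\alpha$, and is stable under division by the unit $\lambda'$. Since $(1-\alpha)h-\alpha=a-\lambda=\lambda'$, equation \eqref{err} becomes
$$e(L(m)+i)=\lambda'e(m)+\delta,\qquad \delta=(1-\alpha)(i-\lfloor he(m)\rfloor).$$
Here $\delta$ ranges over a finite subset of $M$. The set $S=\{\tau\in M:|\tau'|\le H\}$ has finitely many points in $[-B,B]$. Take $H$ so large that $S$ contains every $\tau\in[-B,B]$ with $h\tau\in\Z\cup(t+\Z)$, and is stable under all the maps $\tau\mapsto(\tau-\delta)/\lambda'$. The latter is possible because the conjugate of $(\tau-\delta)/\lambda'$ is $(\tau'-\delta')/\lambda$.

Label $m+1$ with $d_{m+1}$ and the signs (positive, zero, or negative) of the numbers $e(m)-\tau$, $\tau\in S$. Only finitely many labels occur. The label determines $\lfloor he(m)\rfloor$ and $c_{m+1}$. For $\tau\in S$ it also determines the sign of
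$e(L(m)+i)-\tau=\lambda'\bigl(e(m)-(\tau-\delta)/\lambda'\bigr)$, as required.
\end{proof}

\begin{example}\label{pd}
For $t=4/3$ the sequence $(c_m)$ repeats $2,1,1$. The groups $X=110$ and $Y=101$ of three letters produce $XY$ and $XX$, respectively. So $\dd$ is the period-doubling word written in $X$ and $Y$.
\end{example}

\section{Almost periods}

From here through Section~\ref{secsign} we assume $t\notin\{1,4/3\}$. Both excluded values are covered by Proposition~\ref{suff}.

For integers $n\ge0$ and $j$, let $\chi(n,j)$ be $1$ if $g(n)>j$, and $0$ otherwise. Define $T:\Z^2\to\Z^2$ by
$$T(n,j)=(\lfloor j/t\rfloor,\ n-j-1).$$
For $n,j\ge0$ we have $g(n)>j$ if and only if $j+1+f(j)\le n$. That is,
\begin{equation}\label{chi}
\chi(n,j)=1-\chi(T(n,j)).
\end{equation}

\begin{lemma}\label{pre}
There is $\kappa<\lambda$ such that every point has $O(\kappa^K)$ preimages under $T^K$.
\end{lemma}

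\begin{proof}
The preimage of $(m,i)$ is $\{(j+i+1,j):C(m)\le j<C(m+1)\}$. Call it a \emph{row} of length $c_{m+1}$. Its first coordinates are consecutive, so the preimage of a row of length $l$ consists of $l$ rows, of total length at most $\lceil tl\rceil$.

If $t\ge2$, then $l\ge2$, and we can take $\kappa=t+1/2<t+\alpha$. If $3/2<t<2$, take $\kappa=2$. If $1<t\le3/2$, give rows of lengths $1$ and $2$ the weights $1$ and $\varphi$. Their preimages have weights at most $\varphi$ and $1+\varphi=\varphi^2$, so we can take $\kappa=\varphi$.
\end{proof}

Let $K\ge1$ and $0<\eta<1/4$. Call an integer $m\ge\lambda^K$ \emph{$(K,\eta)$-good} if $\|mt\lambda^{-k}\|<\eta$ for $1\le k\le K+2$. The good integers have bounded gaps, since they are return times of a rotation of a torus. For good $m$, let $j_k$ be the integer nearest $mt\lambda^{-k}$, and put $m_k=j_{k+1}+j_{k+2}$ for $0\le k\le K$. Then $m_0=m$, $m_k\ge1$, and
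\begin{equation}\label{good}
|m_k-m\lambda^{-k}|<2\eta,\qquad |j_{k+1}-\alpha m_k|<3\eta,\qquad |j_k/t-m_k|<3\eta,
\end{equation}
the last for $k\ge1$.

\begin{lemma}\label{ap}
For each $\eps>0$ there are $K,\eta,N_0$ with the following property. If $m$ is $(K,\eta)$-good, then among any $N\ge N_0$ consecutive integers $n\ge0$, at most $\eps N$ have $g(n+m)\ne g(n)+j_1$.
\end{lemma}

\begin{proof}
Put $v_k=(m_k,j_{k+1})$. By \eqref{good}, for $k<K$ we have
\begin{equation}\label{par}
T((n,j)+v_k)=T(n,j)+v_{k+1}
\end{equation}
unless $\|j/t\|\le3\eta$. If $t$ is rational and $\eta$ is small, then $j_{k+1}/t=m_{k+1}$, and \eqref{par} has no exceptions.

We have $g(n+m)=g(n)+j_1$ as soon as $\chi(w+v_0)=\chi(w)$ for both $w=(n,g(n))$ and $w=(n,g(n)-1)$. For these points $T^kw=\lambda^{-k}(n,\alpha n)+O_K(1)$ when $k\le K$. Discard the $O_K(1)$ values of $n$ for which some $T^kw$ has a negative coordinate. By \eqref{chi}, the equality $\chi(w+v_0)=\chi(w)$ can then fail in only two ways.

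The first is that $\chi(T^Kw+v_K)\ne\chi(T^Kw)$. By \eqref{bound} and \eqref{good}, the point $T^Kw$ then lies in the strip $\{(x,y):|y-\alpha x|\le B+1\}$. This leaves $O(N\lambda^{-K})+O_K(1)$ possibilities for $T^Kw$. By Lemma~\ref{pre}, it leaves $O((\kappa/\lambda)^KN)+O_K(1)$ possibilities for $n$.

The second is that $t$ is irrational and, for some $k<K$, the second coordinate $j$ of $T^kw$ has $\|j/t\|\le3\eta$. Each $j$ arises from $O_K(1)$ values of $n$. The sequence $j/t$ is equidistributed modulo $1$, uniformly in the starting point. So for large $N$ this affects $O_K(\eta N)$ values of $n$.

Now choose $K$ large, then $\eta$ small, and then $N_0$ large.
\end{proof}

Call a finite word \emph{common} if its occurrences in $\dd$ have positive upper density.

\begin{corollary}\label{spread}\leavevmode
\begin{itemize}
\item[\rm(i)] For each $\eps>0$ there is $N$ such that, for all $r,s\ge0$, if $g(n+r)=g(n)+s$ holds for $N$ consecutive integers $n$, then it holds outside a set of upper density at most $3\eps$.
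\item[\rm(ii)] A common word occurs in every sufficiently long factor of $\dd$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $K,\eta$ from Lemma~\ref{ap}, and suppose the equation in (i) holds on an interval $I$ of $N$ integers. For good $m$, apply the lemma to $I$ and to $I+r$. It shows that the equation holds on $I+m$ with at most $2\eps N$ exceptions. If $N$ is large compared with the gaps between good integers, a disjoint family of such translates covers all positive integers outside a set of upper density at most $\eps$. This proves (i). The same argument shows that a word missing from arbitrarily long factors has density $0$, which is (ii).
\end{proof}

\section{The parent of a repetition}

A \emph{repetition} is a triple $(r,s,I)$, where $r\ge1$ and $I=[a,b]$ is an interval of nonnegative integers, such that $g(n+r)=g(n)+s$ for all $n\in I$. It records that the factor $\dd[a+1..b]$ occurs again $r$ positions later. We call $r$ its \emph{shift} and $b-a$ its \emph{length}.

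If the $(j+1)$th $1$ is at position $n$, and the equation $g(\cdot+r)=g(\cdot)+s$ holds at $n-1$ and $n$, then the $(j+s+1)$th $1$ is at $n+r$. Hence
\begin{equation}\label{frep}
f(j+s)=f(j)+r-s.
\end{equation}
In particular, a repetition satisfies \eqref{frep} for $g(a)\le j<g(b)$.

Put $z_j=f(j)-f(j-1)$ and $\zz=z_1z_2\cdots$. Then $\dd=\prod_{j\ge1}10^{z_j}$. Also $z_{C(m)}=d_m$, and $z_j=0$ on the set of remaining positions, which is
$$P_0=\{j\ge1:\{j/t\}\ge1/t\}.$$
So deleting the positions $P_0$ from $\zz$ gives $\dd$ again. By \eqref{bound}, the ones of $\zz$ have density $\alpha/t=1/\lambda$. The next lemma says that a long factor of $\zz$ nearly determines where $P_0$ is.

\begin{lemma}\label{sync}
As the length of a repetition $(r,s,I)$ tends to infinity, $\|s/t\|\to0$ uniformly.
\end{lemma}

\begin{proof}
For $s\ge0$ let $\mu(s)$ be the upper density of $\{j:z_{j+s}\ne z_j\}$. By Corollary~\ref{spread}(i) and \eqref{frep}, $\mu(s)$ tends to $0$ as the length of the repetition grows. Let $\Gamma\subseteq\mathbb R/\Z$ be the set of limits of $s/t$ along sequences with $\mu(s)\to0$. We must show that $\Gamma=\{0\}$. Since $\mu$ is subadditive, $\Gamma$ is a closed subsemigroup of the circle, and hence a closed subgroup. Suppose it is nontrivial. Then it contains $1/h$ for some prime $h$.

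For $0\le a<h$ let $P_a=\{j\ge1:\{j/t+a/h\}\ge1/t\}$. Take a sequence with $\mu(s)\to0$ and $s/t\to a/h$ modulo $1$. The density of the symmetric difference of $P_0-s$ and $P_a$ tends to $0$. (For rational $t$, eventually $s/t\equiv a/h$.) So each $P_a$ has density $\beta=1-1/t$. We also get the following principle, where ``almost all'' allows exceptions of density $0$.

\begin{quote}
$(*)$ If a condition on the pattern formed by $\zz$ and $P_0$ within a fixed distance of $j$ holds for almost all $j$, then it holds for almost all $j$ with $P_a$ in place of $P_0$.
\end{quote}

By $(*)$, $z_j=0$ for almost all $j$ in $Q=\bigcup_aP_a$. So the $h$ equally spaced arcs defining the $P_a$ cannot cover the circle. They are therefore disjoint, and
\begin{equation}\label{dens}
2\beta\le h\beta\le1-1/\lambda.
\end{equation}
Now $2\beta-(1-1/\lambda)=(\lambda-2)(\lambda+1)/\lambda^2$, and $\lambda\ne2$ because $t\ne4/3$. Hence $\lambda<2$ and
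\begin{equation}\label{strict}
2\beta<1-1/\lambda<1/2 .
\end{equation}
The set $Q$ consists of the $j$ with $h\beta j\in(0,h\beta]+\Z$. So its gaps are $\lfloor1/(h\beta)\rfloor$ or $\lceil1/(h\beta)\rceil$, and they are at least $2$. Likewise the gaps of $P_0$ are at least $4$.

Every occurrence of $00$ in $\zz$ meets $P_0$, since $\dd$ avoids $00$. By $(*)$, almost all of them also meet $P_1$. But $Q$ has no adjacent elements, so $00$ has density $0$ in $\zz$. From $\dd=\prod10^{z_j}$ we see that $111$ has density $0$ in $\dd$. An occurrence of $01010$ in $\dd$ comes from an occurrence of $111$ in $\zz$, which misses $P_0$ and so comes from an occurrence of $111$ in $\dd$. Thus $01010$ also has density $0$ in $\dd$. This has two consequences.
\begin{itemize}
\item Almost all occurrences of $01010$ in $\zz$ meet $P_0$.
\item Almost all $j\in P_0$ have $\zz[j-2..j+2]=01010$. Indeed, almost always $z_{j\pm1}=1$, and the factor $z_{j-2}z_{j-1}z_{j+1}z_{j+2}$ of $\dd$ avoids $111$.
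\end{itemize}
By $(*)$ both statements hold for every $P_a$. So for almost all $j\in P_a$, each of the other $h-1$ sets contains $j-2$ or $j+2$.

If $h\ge3$, then almost all gaps of $Q$ equal $2$. This gives $h\beta=1/2$, contrary to \eqref{dens} and \eqref{strict}. If $h=2$, then some gap of $Q$ equals $2$, so all gaps are $2$ or $3$. Almost every position outside $Q$ is then adjacent to a zero, and so carries a $1$. This gives $2\beta=1-1/\lambda$, contrary to \eqref{strict}.
\end{proof}

\begin{proposition}\label{parent}
Every sufficiently long repetition $(r,s,I)$ has a \emph{parent} repetition $(r',s',I')$, with $s'=r-s$, such that:
\begin{itemize}
\item[\rm(i)] the endpoints of $I'$ are those of $I$ divided by $\lambda$, up to $O(1)$;
\item[\rm(ii)] $s-tr'$ and $r-\lambda r'$ tend to $0$ uniformly as the length tends to infinity;
\item[\rm(iii)] if $m\in I'$ and $d_m=1$, then $C(m+r')=C(m)+s$.
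\end{itemize}
\end{proposition}

\begin{proof}
Let $r'$ be the integer nearest $s/t$, and put $\delta=s-tr'$. By Lemma~\ref{sync} we have $\delta\to0$, so we may assume $|\delta|<\min(1,t-1)$. Since $\dd$ avoids $00$, we have $s\ge1$, and hence $r'\ge1$. Write $I=[a,b]$, and let $I'$ consist of the $m$ with $g(a)\le t(m-1)$ and $t(m+1)\le g(b)$. Then (i) follows from \eqref{bound}.

Let $m\in I'$. As $t-|\delta|>1$, there is an integer $j$ such that $j$ and $j+\delta$ both lie in $[tm,tm+t)$. By \eqref{frep},
$$g(m+r')=f(j+s)=f(j)+s'=g(m)+s'.$$
So $(r',s',I')$ is a repetition. If $d_m=1$, then \eqref{frep} gives $z_{C(m)+s}=z_{C(m)}=1$, so $C(m)+s=C(n)$ for some $n$. Then $t|n-m-r'|<1+|\delta|<t$, which proves (iii).

Finally,
$$s-\alpha r=(1-\alpha)\delta-\alpha(s'-\alpha r').$$
By \eqref{bound}, every repetition has $|s-\alpha r|\le2B$. Applying the identity to $k$ successive parents gives $|s-\alpha r|\le2B\alpha^k+o(1)$ for each fixed $k$. So $s-\alpha r\to0$, and $\alpha(r-\lambda r')=\delta-(s-\alpha r)\to0$.
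\end{proof}

Starting from a repetition $(r_0,s_0,I_0)$ of length $N$, write $(r_k,s_k,I_k)$ for its successive parents. The endpoints of $I_k$ are those of $I_0$ divided by $\lambda^k$, up to an error bounded independently of $k$. So for each $\eps>0$ there is a positive integer $c_\eps$ such that these \emph{ancestors} exist up to the index $J=\lfloor\log_\lambda N\rfloor-c_\eps$, and
\begin{equation}\label{chain}
|r_k-\lambda r_{k+1}|<\eps,\quad |s_k-tr_{k+1}|<\eps\quad(k<J),\qquad |r_k-r_0\lambda^{-k}|<2\eps\quad(k\le J).
\end{equation}

\begin{remark}
Proposition~\ref{parent} plays the role that Moss\'e's recognizability theorem \cite{Mos} plays for a primitive morphism.
\end{remark}

\section{From a morphic word to a Pisot number}

A \emph{Pisot number} is a real algebraic integer greater than $1$ whose other conjugates, if any, have modulus less than $1$. We use three known results.
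\begin{itemize}
\item If a letter of a morphic word has a frequency, that frequency is algebraic \cite[\S8.4]{AS}.
\item A morphic word either contains all powers of some nonempty word, or is a letter-to-letter image of a fixed point of a morphism under which the iterates of every letter grow in length without bound. This is due to Pansiot \cite[Th\'eor\`eme 4.1]{Pan}; see \cite[\S4]{Dur}.
\item (Pisot) If $\lambda>1$ is algebraic and $\|A\lambda^i\|\to0$ for some real $A\ne0$, then $\lambda$ is a Pisot number and $A\in\Q(\lambda)$ \cite[Ch.~VIII]{Cas}.
\end{itemize}

\begin{lemma}\label{lin}
If $\dd$ is morphic, then there are $O(N)$ common words of length $N$, and for each $N$ there is a repetition of length $N$ with shift $O(N)$.
\end{lemma}

\begin{proof}
There is an infinite word $\mathbf y$ with $O(N)$ factors of length $N$, all of which occur in $\dd$. In the first case of Pansiot's theorem we take $\mathbf y$ periodic. In the second, a power of the morphism restricts to a primitive morphism with a fixed point, on some set of letters that actually occur. That fixed point has linear complexity \cite[\S10.4]{AS}, and we let $\mathbf y$ be its image. By Corollary~\ref{spread}(ii), all common words occur in $\mathbf y$. The second claim follows by applying the pigeonhole principle in $\mathbf y$.
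\end{proof}

Write $\Tr$ for the trace from $\Q(\lambda)$ to $\Q$.

\begin{proposition}\label{pisot}
If $\dd$ is morphic, then $\lambda$ is a Pisot number. Moreover, there is a nonzero $A\in\Q(\lambda)$ such that, for all large $i$, the number $\Tr(At\lambda^i)$ is an integer, and $\Tr(A\lambda^i)$ is the shift of a repetition of length at least $\lambda^i/2$.
\end{proposition}

\begin{proof}
The frequency $\alpha$ is algebraic, and so is $\lambda$. For each large $N$, take a repetition from Lemma~\ref{lin}, and form its ancestors as in \eqref{chain} with $\eps=1/10$. The ancestor of index $J-i$ has length at least $\lambda^i-O(1)$, and its shift is $O(\lambda^i)$, independently of $N$. By K\"onig's lemma, there is a sequence $u_0,u_1,\dots$ of positive integers each of whose initial segments begins one of the sequences $r_J,r_{J-1},\dots,r_0$.

By Proposition~\ref{parent}(ii), $u_{i+1}-\lambda u_i\to0$ and $\|tu_i\|\to0$. Hence $u_i=A\lambda^i+o(1)$, where $A=\lim u_i\lambda^{-i}$, and $A\ne0$ because $u_i\ge1$. So $\lambda$ is a Pisot number and $A\in\Q(\lambda)$. The rational numbers $\Tr(A\lambda^i)=u_i+o(1)$ and $\Tr(At\lambda^i)=tu_i+o(1)$ have bounded denominators. So for large $i$ the first equals $u_i$, and the second is an integer.
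\end{proof}

This already settles the case of rational $t$. For irrational $t$ we need to know that $\dd$ detects the jump in the ceiling function $\lceil tm\rceil$.

\section{Detecting the jump}\label{secsign}

From now on, \emph{good} means $(K,\eta)$-good with $K=2B+2$ and $\eta=\min(1,t-1)/(20t)$. For good $m$ and $1\le k\le K$, put
$$\sigma_k(m)=j_k-tm_k.$$
By \eqref{good}, $|\sigma_k(m)|<\min(1,t-1)/6$. We call $\dd[m-R..m+R]$ the \emph{word of radius $R$ around $m$}.

\begin{lemma}\label{sign}
There is $R$ with the following property. If two good integers $m,m'>R$ have the same word of radius $R$ around them, then $\sigma_k(m)\sigma_k(m')\ge0$ for some $k$ with $1\le k\le K$.
\end{lemma}

\begin{proof}
We first show that $d_{m_k}=1$ for some $k$ with $1\le k\le K$. Suppose not. Put $E_k=g(m_k)-j_{k+1}$. This is an integer, and $|E_k|\le B$ by \eqref{bound} and \eqref{good}. Since $\lfloor(j_k-1)/t\rfloor=m_k-1$ and $d_{m_k}=0$, the $j_k$th $1$ of $\dd$ is at position $j_k+g(m_k)=m_{k-1}+E_k$. Hence
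$$d_{m_{k-1}+E_k}=1,\qquad E_{k-1}=g(m_{k-1})-g(m_{k-1}+E_k).$$
Let $k\ge2$, so that $d_{m_{k-1}}=0$. Then $E_k\ne0$. If $E_k>0$, we get $-E_k\le E_{k-1}<0$. If $E_k<0$, we get $0\le E_{k-1}<|E_k|$. Therefore $|E_{k-2}|<|E_k|$ for $k\ge3$. As $K=2B+2$, this forces $E_2=0$, a contradiction.

Now assume $m<m'$, and consider the repetition with shift $m'-m$ on $[m-R,m+R]$. If $R$ is large, it has $K$ ancestors satisfying \eqref{chain} with $\eps=1/10$, and $m_k\in I_k$ for $k\le K$. Write $m'_k,j'_k$ for the integers attached to $m'$. Comparing \eqref{chain} with \eqref{good} gives $r_k=m'_k-m_k$ and $s_{k-1}=j'_k-j_k$. Choose $k$ with $d_{m_k}=1$. By Proposition~\ref{parent}(iii), $C(m'_k)-j'_k=C(m_k)-j_k$. This says that $\lceil-\sigma_k(m')\rceil=\lceil-\sigma_k(m)\rceil$, and the lemma follows.
\end{proof}

\section{Proof of the classification}

\begin{theorem}\label{main}
Let $t\ge1$ be real, and let $\lambda$ be the positive root of $\lambda^2=t\lambda+t$. The differences of the sequence \eqref{rec} form a morphic word if and only if $t$ is an integer, $\lambda$ is an integer, or $\lambda$ is a quadratic unit.
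\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{suff}. Conversely, let $\dd$ be morphic. We may assume $t\notin\{1,4/3\}$, so $\lambda$ is a Pisot number by Proposition~\ref{pisot}. Suppose $t$ is rational. If $\lambda$ is rational, it is an integer. Otherwise $X^2-tX-t$ is its minimal polynomial, and $t$ is an integer. So from now on let $t$ be irrational.

\medskip\noindent\emph{Preliminaries.}
Let $\zeta\mapsto\zeta_\nu$, $1\le\nu\le D$, be the embeddings of $\Q(\lambda)$ in $\mathbb C$, with $\zeta_1=\zeta$. Note that $t\in\Q(\lambda)$, so $D\ge2$. We need three facts.

First, distinct conjugates of $\lambda$ of equal modulus are complex conjugates, as Smyth observed \cite{Smy}. Indeed, suppose that $\lambda_\mu\overline{\lambda_\mu}=\lambda_\nu\overline{\lambda_\nu}$ with $\lambda_\mu\notin\{\lambda_\nu,\overline{\lambda_\nu}\}$, and apply an automorphism taking $\lambda_\mu$ to $\lambda$. The right side gets modulus less than $1$, and the left side gets modulus at least $|\Norm\lambda|\ge1$. Similarly, $\lambda_\mu^n=\overline{\lambda_\mu}^{\,n}$ is impossible for nonreal $\lambda_\mu$ and $n\ge1$. So the argument of a nonreal conjugate is an irrational multiple of $\pi$.

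Second, let $\Lambda$ be the group of $\zeta\in\Q(\lambda)$ with $\Tr(\zeta t\lambda^{-k})\in\Z$ for $1\le k\le K+2$. It contains a nonzero ideal $\mathfrak a$ of the ring of integers. By Proposition~\ref{pisot}, it also contains $A\lambda^i$ for large $i$. If $\zeta\in\Lambda$ is large and all $\zeta_\nu$ with $\nu\ge2$ are small, then $m=\Tr\zeta$ is a good integer, with $j_k=\Tr(\zeta t\lambda^{-k})$ and $m_k=\Tr(\zeta\lambda^{-k})$. Hence
\begin{equation}\label{sig}
\sigma_k(\Tr\zeta)=\sum_{\nu\ge2}(t_\nu-t)\zeta_\nu\lambda_\nu^{-k}.
\end{equation}

Third, every system $|\zeta_\nu-x_\nu|\le b_\nu$ $(1\le\nu\le D)$ that is compatible with complex conjugation has a solution $\zeta\in\mathfrak a$, provided $\prod b_\nu$ exceeds a constant. To see this, fix a $\Z$-basis $(a_i)$ of $\mathfrak a$, and put $H=\max_\nu\sum_i|(a_i)_\nu|$. Minkowski's theorem gives a nonzero algebraic integer $\xi\in\Q(\lambda)$ with $|\xi_\nu|\le b_\nu/H$ for all $\nu$. Now round the coordinates of $(x_\nu)$ in the basis $(\xi a_i)$.

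Let $\theta=\max\{|\lambda_\nu|:t_\nu\ne t\}<1$. For $\nu\ge2$, put $\theta_\nu=\theta$ if $t_\nu\ne t$, and $\theta_\nu=1$ otherwise. Since $\theta_\nu\ge|\lambda_\nu|$,
$$V:=\lambda\prod_{\nu\ge2}\theta_\nu\ge|\Norm\lambda|\ge1.$$

\medskip\noindent\emph{Step 1: $V=1$.}
Suppose that $V>1$. Put $w_i=\sum_{\nu\ge2}(t_\nu-t)A_\nu\lambda_\nu^i$. The dominant part of this sum comes from one real conjugate of modulus $\theta$, or from one complex pair whose argument is an irrational multiple of $\pi$. In both cases there are $c>0$ and infinitely many $i$ such that $|w_{i-k}|\ge c\theta^i$ for $1\le k\le K$.

Fix a small $\eps>0$, and take such an $i$ very large. Proposition~\ref{pisot} gives a repetition with shift $\Tr(A\lambda^i)$ on an interval of length at least $\lambda^i/2$. Let $x$ be its midpoint. Since $\eps^{D-1}V^i\to\infty$, there is $\zeta\in\mathfrak a$ with
$$|\zeta-x|\le\lambda^i/8,\qquad \bigl|\zeta_\nu+\tfrac12A_\nu\lambda_\nu^i\bigr|\le\eps\theta_\nu^i\quad(\nu\ge2).$$
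The integers $m=\Tr\zeta$ and $m'=\Tr(\zeta+A\lambda^i)$ are good. As $m$ is far inside the interval, they have the same word of radius $R$ around them. By \eqref{sig},
$$\sigma_k(m)=-\tfrac12w_{i-k}+O(\eps\theta^i),\qquad\sigma_k(m')=\tfrac12w_{i-k}+O(\eps\theta^i).$$
For small $\eps$ these have opposite signs for all $k\le K$, contradicting Lemma~\ref{sign}.

So $V=1$. Therefore $\lambda$ is a unit, and $|\lambda_\nu|=\theta$ and $t_\nu\ne t$ for all $\nu\ge2$. By the first fact, either $D=2$ and we are done, or $D=3$ and $\lambda_2$ is nonreal. The remaining two steps exclude the latter case, which we now assume.

\medskip\noindent\emph{Step 2: a finite set of limit words.}
Let $Z_\eps=\{\zeta\in\mathfrak a:\zeta>0,\ |\zeta_2|<\eps\}$. This set of real numbers has boundedly many points in each unit interval, and it has bounded gaps by the third fact. For $x\in\{0,1\}^{\Z}$, let $Z(x,n,\eps)$ be the set of $\zeta\in Z_\eps$ such that $\Tr\zeta>n$ and the word of radius $n$ around $\Tr\zeta$ is $x[-n..n]$. Let $\mathcal F$ be the set of $x$ for which every $Z(x,n,\eps)$ has positive upper density, measured in points per unit length. By compactness $\mathcal F$ is nonempty. All factors of its elements are common.

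We claim that there is a constant $c\in(0,1/2)$ such that, for large $n$, for $x,x'\in\mathcal F$, and for $0\le a,a'\le cn$,
\begin{equation}\label{offset}
x[a-n..a+n]=x'[a'-n..a'+n]\quad\Longrightarrow\quad a=a'.
\end{equation}
Suppose the two words are equal. Choose $\eps$ very small in terms of $n$. Take $\zeta\in Z(x,2n,\eps)$ and a much larger $\zeta'\in Z(x',2n,\eps)$. We get a repetition of length $2n+1$ with shift $r_0=\Tr(\zeta'-\zeta)+a'-a$. By \eqref{chain}, its ancestors satisfy $|r_k-\lambda r_{k+1}|<1/10$ for $k<J$, where $\lambda^J=\Theta(n)$. The integers
$$b_k=r_k-\Tr\bigl((\zeta'-\zeta)\lambda^{-k}\bigr)$$
then satisfy $b_0=a'-a$ and $|b_k-\lambda b_{k+1}|<1/5$. If $b_0\ne0$, then $b_k\ne0$ for all $k\le J$, and
$$|b_0|\ge\lambda^J|b_J|-\frac{\lambda^J}{5(\lambda-1)}>\frac{\lambda^J}2.$$
This is impossible for small $c$, which proves \eqref{offset}.

Given $M$ distinct elements of $\mathcal F$, for large $n$ the implication \eqref{offset} yields at least $Mcn$ distinct common words of length $2n+1$. By Lemma~\ref{lin}, $M$ is bounded. So $\mathcal F$ is finite.

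\medskip\noindent\emph{Step 3: rotation.}
Let $x\in\mathcal F$, with $n$ large and $\eps$ small. If $\zeta,\zeta'\in Z(x,n,\eps)$ and $\Tr\zeta<\Tr\zeta'$, we have a repetition with shift $\Tr(\zeta'-\zeta)$. By Proposition~\ref{parent}(ii), its parent has shift $\Tr((\zeta'-\zeta)/\lambda)$. Also $\Tr(\zeta/\lambda)$ is the integer nearest $(\Tr\zeta)/\lambda$. So the word of radius $n/\lambda-O(1)$ around $\Tr(\zeta/\lambda)$ is the same for all $\zeta\in Z(x,n,\eps)$. The sets $Z(x,n,\eps)$ shrink as $n$ grows and $\eps$ decreases, so these words define a two-sided word $\Pi x$, and
$$\lambda^{-1}Z(x,n,\eps)\subseteq Z\bigl(\Pi x,\ n/\lambda-O(1),\ \eps/\theta\bigr).$$
Thus $\Pi$ maps the finite set $\mathcal F$ to itself. Choose $x\in\mathcal F$ and $P\ge1$ with $\Pi^Px=x$.

Let $\omega=\arg\lambda_2$, and fix $\psi_0$ with $\cos(\psi_0-k\omega)\ne0$ for $1\le k\le K$. Since $\omega/\pi$ is irrational, there is $l_0$ with the following property. For every $\psi$, there are $l,l'\in[0,l_0]$ for which $\psi-lP\omega$ and $\psi-l'P\omega$ are so close to $\psi_0$ and $\psi_0+\pi$, modulo $2\pi$, that
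$$\cos(\psi-lP\omega-k\omega)\cos(\psi-l'P\omega-k\omega)<0\qquad(1\le k\le K).$$
Take $n$ large, $\eps$ small, and a large $\zeta\in Z(x,n,\eps)$. The integers $\Tr(\zeta\lambda^{-lP})$, $0\le l\le l_0$, are then good, and each has the word $x[-R..R]$ around it. Put $\psi=\arg((t_2-t)\zeta_2)$. By \eqref{sig}, $\sigma_k(\Tr(\zeta\lambda^{-lP}))$ has the sign of $\cos(\psi-lP\omega-k\omega)$. The indices $l,l'$ above now contradict Lemma~\ref{sign}. Hence $D=2$.
\end{proof}

\begin{remark}
Rigo and Maes \cite{RM} showed that a word is morphic if and only if a finite automaton computes it in some abstract numeration system, that is, one given by an infinite regular language in radix order. So for $t\ge1$ outside the list in Theorem~\ref{main}, no such system has an automaton for $d_n$, and a search for one along the lines of \cite{Sh} cannot succeed.
\end{remark}

\section{Subword complexity}

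Let $\rho(n)$ be the number of distinct factors of $\dd$ of length $n$. Shallit \cite{Sh} determined it for $t=2$, where it grows linearly.

\begin{theorem}\label{complexity}
Let $t\ge1$ be rational, and let $\ell\ge1$ be the leading coefficient of the primitive minimal polynomial of $\lambda$ over $\Z$. Then
$$\rho(n)=\Theta\bigl(n^{1+\log\ell/\log\lambda}\bigr).$$
\end{theorem}

\begin{proof}
Write $t=q/p$ in lowest terms. If $\lambda$ is irrational, its polynomial is $pX^2-qX-q$, and $\ell=p$. If $\lambda=a/b$ in lowest terms, then $\ell=b$, $p=b(a+b)$, and $\alpha=a/(a+b)$.

We start with the upper bound. Let $J=\lceil\log_\lambda n\rceil$. Since $L(m)=\lambda m+O(1)$, the iterates satisfy $L^J(m)=\lambda^J(m+O(1))$. So there is a constant $H$ such that every factor of length $n$ lies in one of the words $\dd[L^J(m)+1..L^J(m+H)]$, $m\ge0$. Such a word has length $O(n)$. By Proposition~\ref{blocks}, it is determined by $\dd[m+1..m+H]$ and the residues of $m,L(m),\dots,L^{J-1}(m)$ modulo $p$.

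There are $O(\ell^J)$ possible sequences of residues. This is clear if $\ell=p$. If $\lambda=a/b$, then $e(m)$ takes finitely many values and determines $m$ modulo $a+b$. That leaves $b$ choices for $m$ modulo $p$, and each choice determines $e(L(m))$ by \eqref{err}. In both cases $\rho(n)=O(n\ell^J)$, as required.

Now we prove the lower bound. For $t=1$ and $t=4/3$ we have $\ell=1$. Here $\rho(n)>n$, because the Fibonacci word and the word of Example~\ref{pd} are not ultimately periodic. For other $t$, take any repetition of large length $n$. Form its ancestors as in \eqref{chain} with $\eps=1/(4p)$, so that $J=\log_\lambda n-O(1)$. We claim that $r_0\ge c(\ell\lambda)^J$ for a constant $c>0$. The factors of length $n$ starting at the first $\lfloor c(\ell\lambda)^J\rfloor$ positions are then distinct, which gives the bound.

If $\lambda=a/b$, then \eqref{chain} forces $r_k=\lambda r_{k+1}$ for $k<J$. So $a^J=(\ell\lambda)^J$ divides $r_0$.

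If $\lambda$ is irrational, then \eqref{chain} forces $s_k=tr_{k+1}$ for $k<J$. Hence $r_k=s_k+s_{k+1}=t(r_{k+1}+r_{k+2})$ for $k\le J-2$. The nonzero integers
$$F_k=pr_k^2-qr_kr_{k+1}-qr_{k+1}^2=p(r_k-\lambda r_{k+1})(r_k+\alpha r_{k+1})$$
therefore satisfy $F_k=-tF_{k+1}$, and so $p^{J-1}$ divides $F_{J-1}$. On the other hand, \eqref{chain} and $r_J\ge1$ give $|F_{J-1}|=O(r_J)=O(r_0\lambda^{-J})$. The claim follows.
\end{proof}

For $t=3/2$ we have $\lambda=(3+\sqrt{33})/4$ and $\ell=2$, so the exponent is $1.886\cdots$. Together, Theorems~\ref{main} and~\ref{complexity} show that for rational $t\ge1$, the word $\dd$ is morphic if and only if its complexity is linear.

\begin{remark}
For rational $t$, Proposition~\ref{blocks} describes $\dd$ by periodically iterated morphisms. Lepist\"o \cite{Lep} used subword complexity to show that words of this kind need not be morphic; see also Dekking and Keane \cite{DK}. The exponent in Theorem~\ref{complexity} is analogous to the one found by Cassaigne and Karhum\"aki \cite{CK} for Toeplitz words.
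\end{remark}

\end{document}
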